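# Exercise Bands in Optimal Multiple Stopping of an Exponential Ornstein–Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perpetual swing call with a deterministic refracting time $\delta_0$ when the log price is an Ornstein–Uhlenbeck process with mean-reversion speed $k$. Its exercise regions have been described in the literature as half-lines. We show that this description fails for some contracts, whatever the positive values of $k$, $\delta_0$, the volatility, and the discount rate, and we find the structure that replaces it. With zero strike and unlimited rights, the exercise region consists of a half-line and infinitely many intervals whose lengths tend to zero. Far below the long-run level there is exactly one interval for each refracting period. With $n$ rights and a strike equal to $K$ times the stationary mean price, the exercise region has $(k\delta_0)^{-1}\log\min\{n,1+\log^+(1/K)\}$ components, up to an error bounded uniformly in $n$ and $K$.

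*Key words:* optimal multiple stopping; swing options; mean reversion; exercise regions; total positivity

---

**1. Introduction.** This paper determines the shape of the optimal exercise strategy for a swing call on a mean-reverting commodity price. The holder has $n$ rights of American type and must wait a refracting time $\delta_0$ after each exercise. We consider the perpetual contract in the one-factor model of Schwartz [15], where the log price reverts to a level $m$ at speed $k$.

Carmona and Dayanik [3] developed the theory of multiple stopping for linear diffusions with such underlyers in mind. They reduce the problem to $n$ ordinary stopping problems, each solved by a concave majorant. For the present model they solve the first of these and state, by analogy with their other examples, that the exercise region is a half-line for every $n$ [3, §6.3.2]. We rely on their general theory, but we find that this last statement fails for every choice of the model parameters once $n$ is large and the strike is small.

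We first take zero strike and unlimited rights. This contract is the basic one, because its exercise region contains the regions of all the others. Theorem 7.1 shows that the region consists of a half-line and infinitely many compact intervals, which we call *bands*. In log price, their lengths tend to zero, and the $j$th band lies at
$$m-Ae^{jk\delta_0}+O(e^{jk\delta_0/2})\tag{1}$$
for some $A>0$. Thus the mean path takes asymptotically one refracting period to travel from a band to the next.

We then allow any number $n$ of rights and any strike, written as $K\ge0$ times the stationary mean price. Theorem 8.1 identifies, up to a bounded number, the bands that survive. It shows that the exercise region has
$$\frac1{k\delta_0}\log\min\Big\{n,\;1+\log^+\frac1K\Big\}+O(1)\tag{2}$$
components, uniformly in $n$ and $K$. The asymptotics concern prices far below the long-run level, and our constants are not explicit.

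The mechanism is as follows. From a very low level the log price rises almost deterministically, so the holder can predict when exercise will be most profitable. An early exercise is worthwhile only if the refracting periods that follow end at the right moments. The difficulty is to show that a preferred phase survives the noise however short the refracting time is, and that there is only one such phase.

Earlier structural results mostly establish thresholds. Carmona and Touzi [4] do so for the perpetual put on geometric Brownian motion, and Leung et al. [12] and Long and Zhang [14] for Lévy models. Ano [2] obtains one-sided regions for diffusions on a finite horizon under a single-crossing assumption at every level. Additional boundaries are known to arise from an obligation to use all rights (De Angelis and Kitapbayev [7]), from negative discount rates (De Donno et al. [8]), and in two-period models with mean reversion (Jaillet et al. [9]). We know of no earlier result that counts or locates an unbounded number of components for a swing call.

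Our starting point is closest to Christensen and Lempa [5], who use the Riesz representation of the value function when refracting times are exponentially distributed. Their problem with unlimited rights reduces to one ordinary stopping problem, which in the present model has a half-line as its stopping region. A deterministic refracting time replaces their resolvent by a Green kernel truncated in time, and that reduction is lost. We count sign changes instead. This method goes back to Sturm; see Karlin [10] and Angenent [1]. What makes it applicable here is an explicit function that can be added to the Riesz density so that the optimal stopping step creates no sign changes.

The facts we need about ordinary stopping are collected in §2, and §3 recasts multiple stopping as a covering problem. In §4 we bound the continuation region from above. We count sign changes in §5 and derive a lower bound from the count in §6. The two theorems are proved in §§7 and 8.

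**2. Stopping an Ornstein–Uhlenbeck process: A short review.** Let $dY_t=k(m-Y_t)\,dt+\sigma\,dB_t$. Each exercise pays $(e^{Y}-L)^+$, where $L\ge0$, and the discount rate is $\beta_0$. We assume throughout that $k,\sigma,\beta_0,\delta_0>0$. Set
$$\gamma=\frac{\sigma}{\sqrt{2k}},\qquad \beta=\frac{\beta_0}k,\qquad \delta=k\delta_0,\qquad K=Le^{-m-\gamma^2/2},\qquad X_t=\frac{Y_{t/k}-m}{\gamma}.\tag{3}$$
The process $X$ has generator $\mathcal A=\partial_x^2-x\partial_x$. Write $e_\lambda(x)=e^{\lambda x-\lambda^2/2}$ and $h=e_\gamma$. Up to a constant factor the reward is $(h-K)^+$, the discount rate is $\beta$, and the refracting time is $\delta$.

The discounted semigroup $P_tG(x)=e^{-\beta t}\mathbb E_xG(X_t)$ has kernel
$$p_t(x,z)=\frac{e^{-\beta t}}{\sqrt{2\pi}\,s_t}\exp\Big\{-\frac{(z-e^{-t}x)^2}{2s_t^2}\Big\},\qquad s_t^2=1-e^{-2t},\tag{4}$$
and it satisfies
$$P_te_\lambda=e^{-\beta t}e_{\lambda e^{-t}},\qquad (\beta-\mathcal A)e_\lambda=\big(\beta+\lambda(x-\lambda)\big)e_\lambda .\tag{5}$$
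We abbreviate $P=P_\delta$, $p=p_\delta$, $s=s_\delta$, $q=e^{-\delta}$, and $\rho=e^{-\beta\delta}$. We also put $Q=\int_0^\delta P_t\,dt$, with kernel $Q(x,z)$.

Positive constants $c,C$ depend only on $(\beta,\gamma,\delta)$ and may change from line to line. A statement holds *far left* if it holds below some level that depends only on these parameters. A Borel function is *tame* if it grows at most exponentially in $|x|$. If $G$ is tame, then $PG$ extends to an entire function, and its derivatives are tame on $\mathbb R$. *Excessive* means finite, nonnegative, and $\beta$-excessive.

Let $\psi$ and $\varphi$ be the increasing and decreasing positive solutions of $\mathcal AG=\beta G$. Call $(G/\varphi)\circ(\psi/\varphi)^{-1}$ the transform of $G$. We use two results of Dayanik and Karatzas [6]; see also [3, Propositions 5.1 and 5.2].

**E.1.** A nonnegative function is excessive if and only if its transform is concave.

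**E.2.** If a continuous function $H$ has an excessive majorant, then it has a smallest one, $V_H$. The transform of $V_H$ is the smallest nonnegative concave majorant of the transform of $H$.

In the next two lemmas every reward $H$ is $C^2$, is positive somewhere, and has an excessive majorant. Put
$$\Gamma_H=\{V_H=H\},\qquad g_H=(\beta-\mathcal A)H,\qquad \mu_H=g_H1_{\Gamma_H}.$$
A component of $\mathbb R\setminus\Gamma_H$ is called a *gap*.

**Lemma 2.1.** *The function $V_H$ has a locally Lipschitz derivative, $\mu_H\ge0$, and $(\beta-\mathcal A)V_H=\mu_H$ a.e. Every bounded gap $(a,b)$ contains a point $x$ with $g_H(x)<0$, and $g_H$ has a zero in $[a,x)$.*

*Proof.* The concave majorant in E.2 is affine on each component of the complement of its contact set. At a contact point it has the same tangent as the transform of $H$, whose second derivative is nonpositive there. Hence the increment of its derivative over an interval equals that of the transform of $H$ between the first and last contact points of the interval. This gives the first three claims.

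At a maximum of $w=V_H-H$ in a bounded gap we have $-g_H=(\beta-\mathcal A)w>0$. Since $g_H(a)\ge0$, the last claim follows. □

**Lemma 2.2.** *If $G-H$ is excessive, then $\Gamma_H\subset\Gamma_G$, $\mu_H\le\mu_G$, and $V_G-V_H$ is excessive.*

*Proof.* The function $V_H+G-H$ is an excessive majorant of $G$. Hence $V_G-G\le V_H-H$, which gives the inclusion. Since $g_G\ge g_H$ and $\mu_G\ge0$, we get $\mu_G\ge\mu_H$. Finally, $V_G-V_H\ge0$ has a concave transform by Lemma 2.1. □

**3. Multiple stopping as a covering problem.** Let $V_{0,K}=0$ and
$$V_{n,K}(x)=\sup\mathbb E_x\sum_{i=1}^ne^{-\beta\tau_i}\big(h(X_{\tau_i})-K\big)^+,\qquad n\ge1.\tag{6}$$
The supremum is over stopping times with $\tau_{i+1}\ge\tau_i+\delta$, and an unused right pays nothing.

By [3, Proposition 4.1], $V_{n,K}$ is the smallest excessive majorant of $(h-K)^++PV_{n-1,K}$. The *exercise region* $\Gamma_{n,K}$ is the set where these two functions agree. By [3, Corollary 5.1], a holder with $n$ rights left acts optimally by exercising at the first permitted time at which $X\in\Gamma_{n,K}$.

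The value with zero strike and unlimited rights is $V=\lim_nV_{n,0}$. Its exercise region is $\Gamma=\{V=h+PV\}$. Define
$$f=(\beta-\mathcal A)h,\qquad g=(\beta-\mathcal A)(h+PV),\qquad\mu=g1_\Gamma .$$
Define $g_{n,K}$ and $\mu_{n,K}$ in the same way from $H_{n,K}=h-K+PV_{n-1,K}$ and $\Gamma_{n,K}$, with $\mu_{0,K}=0$. The monotonicity in $n$ below has counterparts in [2, 7, 12].

**Proposition 3.1.**

(i) *We have $V\le C(1+e^{\gamma x/q})$. The functions $V$ and $V_{n,K}$ are the smallest excessive majorants of $h+PV$ and $H_{n,K}$, with contact sets $\Gamma$ and $\Gamma_{n,K}$.*

(ii) *The sets $\Gamma_{n,K}$ have positive measure, increase with $n$, decrease with $K$, and lie in $\Gamma\cap\{h>K\}$. Moreover, $\mu_{n,K}\le\mu$, and $V_{n,K}-V_{n-1,K}$ is excessive.*

(iii) *The function $\mu$ is tame, and*
$$\begin{aligned}V-PV&=Q\mu,& g&=f+P\mu,\\ V_{n,K}-PV_{n,K}&=Q\mu_{n,K},& g_{n,K}&=f-\beta K+P\mu_{n-1,K}.\end{aligned}\tag{7}$$
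*In particular,*
$$Q\mu\ge h,\quad\text{with equality exactly on }\Gamma.\tag{8}$$

*Proof.* By (5), for large $C$ the excessive function $W=C\int_0^\infty P_t(1+e_{\gamma/q})\,dt$ satisfies $W\ge h+PW$. Induction gives $V_{n,K}\le W$, which proves the bound on $V$. By monotone convergence $V$ is an excessive majorant of $h+PV$. Any other such majorant dominates every $V_{n,0}$, so $V$ is the smallest.

We next show by induction that $V_{H_{n,K}}=V_{n,K}$. This is clear for $n=1$. For $n\ge2$ we have $H_{n,K}\ge H_{n-1,K}$, so $V_{H_{n,K}}\ge V_{n-1,K}\ge PV_{n-1,K}$. Thus $V_{H_{n,K}}$ dominates $(h-K)^++PV_{n-1,K}$, as required.

For $H=h+PV$ or $H=H_{n,K}$, both $V_H$ and $g_H$ are tame. Lemma 2.1, Itô's formula, and dominated convergence give
$$V_H-P_tV_H=\int_0^tP_r\mu_H\,dr.$$
Since $P_tV_H\to0$ as $t\to\infty$, the function $\mu_H$ is not a.e. zero. Consequently $V_{n,K}>PV_{n,K}\ge PV_{n-1,K}$. It follows that $\Gamma_{n,K}=\Gamma_{H_{n,K}}\subset\{h>K\}$. The displayed identity and its derivative at $t=\delta$ give (7), and (8) follows.

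The remaining claims follow by induction on $n$ from Lemma 2.2, because nonnegative constants are excessive and $P$ preserves excessivity. □

Thus the $Q$-potential of $\mu$ covers $h$, and $\mu$ vanishes wherever the cover is not tight. Until §8, gaps are those of $\Gamma$.

We compare $\mu$ with a signed function whose $Q$-potential equals $h$ everywhere. For $i\ge0$ put
$$\lambda_i=\gamma q^{-i},\qquad\xi_i=\lambda_i-\beta/\lambda_i,\qquad h_i=\rho^{-i}e_{\lambda_i},\qquad f_i=(\beta-\mathcal A)h_i=\lambda_i(x-\xi_i)h_i.$$
The numbers $\xi_i$ increase, $h_0=h$, and $f_0=f$. Let $F=\sum_{i\ge1}f_i$. For a Borel set $A$, exponential tilting gives
$$P_t(|f_i|1_A)(x)=\lambda_i\,P_th_i(x)\;\mathbb E\big[|Z-\xi_i|;\,Z\in A\big],\qquad Z\sim N(e^{-t}x+s_t^2\lambda_i,\,s_t^2).\tag{9}$$
Hence $\sum_iP_t|f_i|$ converges locally uniformly in $(t,x)\in[0,\delta]\times\mathbb R$. Since $Pf_i=f_{i-1}$ and $Qf_i=h_i-h_{i-1}$, we obtain
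$$PF=f+F,\qquad QF=-h,\qquad F(x)\sim f_1(x)\ \text{ as }x\to-\infty.\tag{10}$$
Far left, $|F(qy)|$, $|f(y)|$, and $|y|h(y)$ are therefore comparable, and $F=o(f)$. Our main objects are
$$u=\mu+F\qquad\text{and}\qquad v=Pu=g+F.\tag{11}$$
The function $v$ is entire. We have $u=v$ on $\Gamma$ and $u=F$ on the gaps.

**Lemma 3.1.** *Let $d(z)$ be the distance from $z$ to the interval with endpoints $y$ and $qy$. Statement* (a) *holds for all $y$, and the others hold for $y$ far left.*

(a) $Q(y,z)\le Ce^{-d(z)^2/2}$.

(b) $Q(y,z)\ge c/|y|$ *for $y\le z\le qy$.*

(c) $Q(y,z)\ge cy^{-2}e^{-(z-qy)^2/(2s^2)}$ *for $qy\le z\le0$.*

(d) *For $z\ge qy$, both $\partial_y\log p(y,z)$ and $\partial_y\log Q(y,z)$ are at least $q(z-qy)$.*

(e) *There is $C_0\ge2\sqrt{\lambda_1}$ such that, for $C_0\sqrt{|y|}\le R\le q|y|$,*
$$\int_{|z-qy|\ge R}\big[p\,(\mu+|F|)+|\partial_yp|\,\mu\big]\,dz+\int_{d(z)\ge R}Q(y,z)\mu(z)\,dz\le e^{-R^2/4}.$$

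*Proof.* Part (a) follows from (4), because $s_t<1$ and $1/s_t$ is integrable.

For (b), write $z=e^{-t_0}y$. If $t_0\ge y^{-2}$, integrate (4) over $[t_0-\sqrt{t_0}/(2|y|),\,t_0]$, where it is at least $c/\sqrt{t_0}$. Otherwise integrate over $[y^{-2},2y^{-2}]$, where it is at least $c|y|$. For (c), integrate over $[\delta-y^{-2},\delta]$.

Part (d) follows from $\partial_y\log p_t=e^{-t}(z-e^{-t}y)/s_t^2$.

In (e), a tame integrand contributes at most $Ce^{C|y|-R^2/3}$. This covers $\mu$ and $F1_{(-\infty,0]}$. For $z\ge0$ we have $p(y,z)\le e^{-q^2y^2/2}p(0,z)$, so the rest of $F$ contributes at most $e^{-q^2y^2/2}P|F|(0)$. □

In particular, points at distance at least $c|y|$ contribute $O(e^{-cy^2})$ to these integrals. The same is true for any fixed tame integrand.

**4. Location of the gaps.** The count in §5 requires $F$ to be negative on every gap. We prove this with two kernel inequalities, the first of which is a Harnack inequality of the type of Li and Yau [13]. Put
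$$T=\int_0^\delta\frac{s}{s_t}\,dt=s\operatorname{arcosh}(e^\delta),\qquad\kappa=\frac{1-q}{1+q},\qquad\alpha=\frac\beta\gamma .$$

**Lemma 4.1.** *We have*
$$Q(x,z)\le Te^{\beta\delta+\kappa x^2/2}\,p(x,z)\qquad\text{for all }x,z,\tag{12}$$
$$Q(x,z)\le T\,p(x,z)\qquad\text{for }x\le\xi_0,\ z\ge\xi_1.\tag{13}$$

*Proof.* For $0<t<\delta$ the Cauchy–Schwarz inequality gives
$$\frac{(z-qx)^2}{s^2}\le\frac{(z-e^{-t}x)^2}{s_t^2}+\frac{(e^{-t}-q)^2x^2}{s^2-s_t^2}.$$
The last term is at most $\kappa x^2$, and (12) follows.

For (13), compute
$$\partial_t\log(s_tp_t)=-\beta+e^{-t}(z-e^{-t}x)(e^{-t}z-x)/s_t^4.$$
Since $x\le\gamma-\alpha$ and $z\ge\gamma e^t-\alpha e^{-t}$, the two brackets are at least $\gamma e^ts_t^2$ and $\alpha s_t^2$. Thus $s_tp_t$ is nondecreasing on $(0,\delta]$. □

**Proposition 4.1.** *Every gap is bounded and lies in $(-\infty,\xi_1)$. In particular, $u=F<0$ on every gap.*

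*Proof.* If $\mu$ vanished on a half-line, Lemma 3.1(a) would give $Q\mu=o(h)$ at its infinite end, contrary to (8). So let $(a,b)$ be a bounded gap, and suppose that $b>\xi_1$.

We have $g\ge f\ge0$ on $[\xi_0,\infty)$, so $a<\xi_0$ by Lemma 2.1. The function $w=Q\mu-h$ and its derivative vanish at $a$ and $b$. Integration by parts gives
$$\int_a^{\xi_1}g\,e^{-x^2/2}dx\le\int_a^bg\,e^{-x^2/2}dx=-\beta\int_a^bw\,e^{-x^2/2}dx<0 .$$
Set $D=\xi_0-a$, $E_0=\gamma(e^\delta-1)$, and $E=\xi_1-\xi_0=E_0+\alpha(1-q)$. Substituting $x=\xi_0-t$, we obtain
$$\int_{-E}^D\Big(\frac{P\mu}{h}(\xi_0-t)-\gamma t\Big)e^{-(t+\alpha)^2/2}\,dt<0.\tag{14}$$
We contradict (14) in two cases. In both, $r=T/(e^\delta-1)$, so that $\gamma T=rE_0$.

*Case 1 ($e^\delta\le9/5$).* The quantity $T$ increases with $\delta$ and equals $0.9918\ldots$ at $e^\delta=9/5$. Hence $T<1$. Concavity of $s_t^2$ gives $T\le2\delta$, so
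$$r\le\frac{2}{1+T/4}\le2-\frac{2T}5\le2(1-T)+\sqrt3\,T .$$

Let $a<x<\xi_0$. The strong Markov property at the hitting time of $a$ gives $Q(\mu1_{(-\infty,a]})(x)\le Q\mu(a)=h(a)$. By (8) and (13), $T\,P\mu(x)\ge h(x)-h(a)$. The bracket in (14) is therefore at least
$$T^{-1}\big(1-e^{-\gamma(D-t)}\big)1_{\{t>0\}}-\gamma t .$$
This function changes sign once, from positive to negative. Its integral thus remains negative when the decreasing factor $e^{-\alpha t}$ is removed from the weight. Since $E\ge E_0$, we find that $D>E_0$ and
$$J(D):=\int_0^D\big(1-e^{-\gamma(D-t)}\big)e^{-t^2/2}dt<r\,\Theta(D),\qquad\Theta(D):=E_0\int_{E_0}^Dte^{-t^2/2}dt.\tag{15}$$

Now regard $D\ge E_0$ as a variable, and let $\Phi_j(D)=\int_0^Dt^je^{-t^2/2}dt$. We need two inequalities.

First, $\Phi_0\ge2\Theta$. The difference has derivative $(1-2E_0D)e^{-D^2/2}$. It is positive at $D=E_0$, and also at $D=\infty$ because $\sqrt{\pi/2}>2e^{-1/2}$.

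Second, $\Phi_2\ge\sqrt3\,\Theta$. Without the weight $e^{-t^2/2}$ this reads $D^3/3\ge\sqrt3E_0(D^2-E_0^2)/2$, which holds for all $D>0$. The weighted form follows because $e^{-t^2/2}1_{[0,D]}$ is a mixture of indicators of intervals $[0,D']$.

Using $De^{-D^2/2}=\Phi_0-\Phi_2$, we obtain
$$\Big(1+\frac1\gamma\frac d{dD}\Big)(J-r\Theta)=(1-T)\Phi_0+T\Phi_2-r\Theta\ge0 .$$
Since $J-r\Theta$ is positive at $E_0$, it stays positive. This contradicts (15).

*Case 2 ($\theta:=e^\delta\ge9/5$).* The integral $\int_{-E}^Dte^{-(t+\alpha)^2/2}dt$ is nonpositive for $D\le E$. Hence (14) forces $D>E$.

Put $\zeta=t+\alpha=\gamma-x$ and $\zeta_0=(\alpha-E)^+$. For $\zeta\ge0$ we have $x^2\le\gamma^2+\zeta^2$. Thus (8), (12), and (14) give
$$\int_{\zeta_0}^{\alpha+D}e^{-(1+\kappa)\zeta^2/2}d\zeta<rE_0\,e^{\beta\delta+\kappa\gamma^2/2}\int_{\alpha+E}^{\alpha+D}\zeta e^{-\zeta^2/2}d\zeta .$$
The left side minus the right side is positive at $D=E$. Its derivative in $D$ changes sign at most once, from positive to negative. Therefore the inequality persists at $D=\infty$.

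We have $\kappa\gamma^2=E_0^2/(\theta^2-1)$ and $\alpha+E=E_0+(2-q)\alpha$. Also $\alpha E_0\ge\beta\delta$ and $(2-q)^2\ge2$. It follows that
$$\int_{\zeta_0}^\infty e^{-(1+\kappa)\zeta^2/2}d\zeta<rE_0\exp\Big\{-\frac{\theta^2-2}{2(\theta^2-1)}E_0^2-\alpha^2\Big\}.\tag{16}$$
The bound $\operatorname{arcosh}\theta\le\sqrt{2(\theta-1)}$ gives $r^2\le2(\theta+1)/\theta^2<1.73$.

Suppose $\zeta_0=0$. Square (16), drop $\alpha^2$, and maximize over $E_0$. This yields
$$\frac{\pi e}8<\frac{\theta^2-1}{\theta(\theta^2-2)}.$$
The left side exceeds $1.06$. The right side decreases in $\theta$ and is below $1.01$ at $\theta=9/5$, a contradiction.

Suppose $\zeta_0>0$. Then $\alpha=\theta(E_0+\zeta_0)$, so $\alpha^2\ge3E_0^2+3\zeta_0^2$. The right side of (16) is at most $r(6e)^{-1/2}e^{-3\zeta_0^2}<0.33\,e^{-3\zeta_0^2}$. The left side is at least $e^{-2\zeta_0^2}\int_0^\infty e^{-2t^2}dt>0.62\,e^{-2\zeta_0^2}$, again a contradiction. □

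**5. Counting sign changes.** Let $S(G;I)$ be the supremum of the integers $N\ge0$ for which $G$ takes strictly alternating signs at $N+1$ increasing points of $I$. We set $S(G;I)=0$ if $G$ vanishes on $I$. The aim of this section is to carry a count of sign changes from the far right, where $u$ is essentially explicit, to the far left.

**Lemma 5.1.** *Let $r_i=(3\lambda_{i+1}+\lambda_{i+2})/4$. For all large $i$,*
$$S(u;[\lambda_i,r_i])\le2\qquad\text{and}\qquad v(\lambda_i)>P(|u|1_{(r_i,\infty)})(\lambda_i).$$

*Proof.* On $[\lambda_i,r_i]$ we have $u=g+F$ by Proposition 4.1. Note that $h_l(x)=\rho^{-l}e^{x^2/2}e^{-(x-\lambda_l)^2/2}$ and that $g$ and $g'$ are tame. With $\omega=h_{i+1}/(h_i+h_{i+1})$, it follows that
$$\frac{u}{h_i+h_{i+1}}=(1-\omega)\lambda_i(x-\xi_i)+\omega\lambda_{i+1}(x-\xi_{i+1})+O(e^{-c\lambda_i^2})$$
in $C^1[\lambda_i,r_i]$. Here $\omega'=(\lambda_{i+1}-\lambda_i)\omega(1-\omega)$.

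On the first quarter of $[\lambda_i,\lambda_{i+1}]$ we have $\omega\le e^{-c\lambda_i^2}$, so the quotient is at least $\beta-o(1)$. At a zero in the middle half we have $\omega(1-\omega)\ge c$, so the derivative is at most $-c\lambda_i^3$. On the rest of $[\lambda_i,r_i]$ we have $1-\omega\le e^{-c\lambda_i^2}$, so the derivative is positive. Hence there are at most two zeros.

The same formula gives $v(\lambda_i)\sim\beta h_i(\lambda_i)$. On the other hand, $P\mu(\lambda_i)$ is $o(h_i(\lambda_i))$, and so is $\sum_{l\ne i+1}P|f_l|(\lambda_i)$ by (9). For $l=i+1$, the variable $Z$ in (9) has mean $q\lambda_i+s^2\lambda_{i+1}=\lambda_{i+1}$. Therefore $P(|f_{i+1}|1_{(r_i,\infty)})(\lambda_i)$ is also $o(h_i(\lambda_i))$. □

The next lemma is a local form of the variation-diminishing property of the Gaussian kernel. It uses Descartes' rule for exponential sums: the number of real zeros, counted with multiplicity, is at most the number of sign changes of the coefficients; see [10].

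**Lemma 5.2.** *Let $\ell<r$ and $y<y'$. If*
$$P(|u|1_{(-\infty,\ell)})(y)<|v(y)|\qquad\text{and}\qquad P(|u|1_{(r,\infty)})(y')<|v(y')|,$$
*then $S(v;[y,y'])\le S(u;[\ell,r])$.*

*Proof.* Otherwise $v$ alternates in sign at points $y=y_0<\dots<y_N=y'$ with $N>S:=S(u;[\ell,r])$. Choose $z_1,\dots,z_S\in[\ell,r]$ so that $u(z)\prod_i(z-z_i)$ does not change sign on $[\ell,r]$. Add $N-S\ge1$ further points, each equal to $\ell$ or $r$.

There is a nonzero combination $\Psi=\sum_jc_jp(y_j,\cdot)$ that vanishes at these $N$ points, counted with multiplicity. Up to a positive factor, $\Psi$ is an exponential sum with $N+1$ terms. It therefore has no other real zeros, and the $c_j$ strictly alternate in sign. Normalize so that $c_jv(y_j)>0$. Moving one added point between $r$ and $\ell$ reverses the sign of $\Psi$ on $(\ell,r)$. We may thus arrange that $u\Psi\le0$ there.

By Rolle's theorem and Descartes' rule, all zeros of the derivative of $\Psi/p(y_0,\cdot)$ lie between the first and last zeros of $\Psi$. To the left of the first zero, this ratio moves monotonically from $c_0$ to $0$. Hence $|\Psi|\le|c_0|p(y_0,\cdot)$ on $(-\infty,\ell)$. Likewise $|\Psi|\le|c_N|p(y_N,\cdot)$ on $(r,\infty)$. We reach the contradiction
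$$\sum_j|c_jv(y_j)|=\int u\Psi\,dz<|c_0v(y_0)|+|c_Nv(y_N)|.\qquad\square$$

**Lemma 5.3.** *If $y<y'$ and $y'\in\Gamma$, then $S(u;[y,y'])\le S(v;[y,y'])+1_{\{y\notin\Gamma\}}$.*

*Proof.* Take points at which $u$ alternates in sign. By Proposition 4.1, those where $u>0$ lie in $\Gamma$, and each gap contains at most one of the points. Discard the point, if any, that lies in a gap containing $y$. Move every other point that lies in a gap to a point of the same gap where $g<0$, as Lemma 2.1 allows. There $v=g+F<0$. Since $v=u$ on $\Gamma$, the function $v$ alternates at the resulting points. □

**Proposition 5.1.** *Let $y$ be far left, let $C_0\sqrt{|y|}\le R\le q(1-q)|y|$, and suppose that $|v(y)|>e^{-R^2/4}$. Then*
$$S(u;[y,qy-R])\le2+1_{\{y\notin\Gamma\}}.$$

*Proof.* Put $\ell=qy-R$ and take $i$ large. By Lemmas 3.1(e) and 5.1, Lemma 5.2 applies with $y'=\lambda_i$ and $r=r_i$. Using also Lemma 5.3 and $u(\lambda_i)\neq0$, we get
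$$\begin{aligned}S(u;[y,\ell])+S(u;[\ell,\lambda_i])&\le S(v;[y,\lambda_i])+1_{\{y\notin\Gamma\}}\\&\le S(u;[\ell,r_i])+1_{\{y\notin\Gamma\}}\\&\le S(u;[\ell,\lambda_i])+2+1_{\{y\notin\Gamma\}}.\end{aligned}$$
All terms are finite, because $v$ is entire and not identically zero. □

**6. A lower bound.** The count would be of little use if $\mu$ were extremely close to $-F$ far left. We rule this out, first qualitatively and then quantitatively.

**Lemma 6.1.** *There are gaps arbitrarily far to the left.*

*Proof.* Suppose that $(-\infty,a)\subset\Gamma$, where $a<\xi_0$. For $x<a$, the function $U(t,x)=P_tu(x)$ is continuous up to $t=0$ and solves $\partial_tU=(\mathcal A-\beta)U$. It also satisfies $U(\delta,x)=v(x)=u(x)=U(0,x)$. Therefore its Fourier coefficients
$$U_j(x)=\int_0^\delta e^{-2\pi\mathrm ijt/\delta}U(t,x)\,dt,\qquad j\in\mathbb Z,$$
solve $\mathcal AU_j=\beta_jU_j$ on $(-\infty,a)$, where $\beta_j:=\beta+2\pi\mathrm ij/\delta$.

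By (5), $P_tF(x)<0$ for $x<\xi_0$ and $0\le t\le\delta$. Hence $|U_j|\le Q\mu-QF=2h$ on $(-\infty,a)$.

The equation $\mathcal AG=\beta_jG$ has a basis of solutions asymptotic to $|x|^{-\beta_j}$ and $|x|^{\beta_j-1}e^{x^2/2}$ as $x\to-\infty$; see Lebedev [11, Chapter 10]. No nonzero solution is $O(e^{\gamma x})$. Thus every $U_j$ vanishes, and $v=0$ on $(-\infty,a)$. Since $v$ is entire, this contradicts Lemma 5.1. □

**Proposition 6.1.** *Far left, $\max_{0\le j\le4}|v(y+j)|\ge c|f(y)|$.*

*Proof.* We measure the size of $u$ near $z$ by
$$M(z)=\sup_{a>0}\;a\cdot\operatorname{Leb}\{x\in[z,z+5]:|u(x)|\ge a\}^5 .$$

*Step 1 (one period).* Let $\varepsilon=q^2(1-q)/3$ and $W=[qy-\varepsilon|y|,\,qy+\varepsilon|y|]$. Let $x^*$ be the first point of $W$ where $|v|\ge2e^{-\varepsilon^2y^2/4}$. Put $W'=W\cap(-\infty,x^*)$, or $W'=W$ if there is no such point.

Apply Proposition 5.1 at $x^*$ with $R=\varepsilon|y|$. Since $qx^*-R\ge\max W$, the function $u$ has at most three sign changes on $W\setminus W'$. Define $\tilde u$ to equal $u$ on $W\setminus(\Gamma\cap W')$ and zero elsewhere. Then $\tilde u\le0$ on $W'$, so $\tilde u$ has at most four sign changes. On $W$ we have $|u-\tilde u|\le2e^{-\varepsilon^2y^2/4}$. Together with Lemma 3.1(e), this gives
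$$|P\tilde u(y+j)-v(y+j)|\le e^{-\varepsilon^2y^2/5},\qquad0\le j\le4.$$

Choose at most four points $z_i$ so that $\tilde u\,\Pi$ does not change sign, where
$$\Pi(x)=\prod_i\frac{e^{\tau(x-qy)}-e^{\tau(z_i-qy)}}{1+e^{\tau(z_i-qy)}},\qquad\tau=q/s^2 .$$
By (4), $\Pi(x)p(y,x)=\sum_{j=0}^4c_jp(y+j,x)$ with $|c_j|\le C$. Consequently
$$\int|\tilde u\,\Pi|\,p(y,x)\,dx\le C\max_j|P\tilde u(y+j)|.$$
Each factor of $\Pi$ has modulus at least $ce^{-\tau|x-qy|}\min\{1,|x-z_i|\}$. At least half of any set of measure $\eta$ lies at distance $\eta/16$ or more from all the $z_i$. Restricting the integral to $[z,z+5]$, we conclude that, for $|z-qy|\le\varepsilon|y|/2$,
$$\max_{0\le j\le4}|v(y+j)|\ge e^{-C(1+(z-qy)^2)}M(z)-e^{-\varepsilon^2y^2/6}.\tag{17}$$

Apply (17) at every point of $[y,y+1]$. This bounds $|v|$ from below on a subset of $[y,y+5]$ of measure at least one. Also $|u|\ge\min\{|v|,|F|\}$. With $\nu=\varepsilon^2/14$ we get, for $|z-qy|\le\varepsilon|y|/3$,
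$$M(y)\ge\min\Big\{e^{-C_1(1+(z-qy)^2)}M(z)-e^{-2\nu y^2},\;c|F(y)|\Big\}.\tag{18}$$

*Step 2 (a Gaussian lower bound).* By Lemmas 6.1 and 2.1, there are points $z$ arbitrarily far left with $g(z)<0$, and hence with $v(z)<F(z)$. The derivative $v'$ grows at most exponentially at $-\infty$. So $|u|\ge c|F(z)|$ on $[z,z+e^{-C|z|}]$. Thus $M(z)\ge e^{-\nu z^2}$ at some points arbitrarily far left.

Choose $0<\varepsilon_1\le\varepsilon/3$ with $C_1\varepsilon_1^2+\nu(q+\varepsilon_1)^2<\nu$. By (18), the bound $M(z)\ge e^{-\nu z^2}$ at a far-left point implies $M(y)\ge e^{-\nu y^2}$ whenever $|z-qy|\le\varepsilon_1|y|$. After $j$ iterations this covers all $y<0$ with
$$|z|(q+\varepsilon_1)^{-j}\le|y|\le|z|(q-\varepsilon_1)^{-j}.$$
These ranges overlap for large $j$. Hence $M(y)\ge e^{-\nu y^2}$ everywhere far left.

*Step 3 (improvement).* Take $z=qy$ in (18). By Step 2 the subtracted term is negligible. Since $F(qy)/F(y)\to\infty$, there is $y_0$ such that
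$$\frac{M(y)}{|F(y)|}\ge\min\Big\{\frac{M(qy)}{|F(qy)|},\,c\Big\},\qquad y\le y_0.$$
The ratio $M/|F|$ is bounded below on $[y_0,qy_0]$ by Step 2, and therefore on $(-\infty,y_0]$. Now use (17) with $z=qy$, together with $|F(qy)|\ge c|f(y)|$. □

**7. The case of zero strike and unlimited rights.** Because $g$ is entire and not identically zero, Lemma 2.1 shows that a compact set meets only finitely many gaps. By Proposition 4.1 and Lemma 6.1,
$$\Gamma=[x_0,\infty)\cup\bigcup_{j\ge1}I_j,\qquad I_j=[x_j,x_j'],\qquad x_j\le x_j'<x_{j-1},\qquad x_j\to-\infty .$$

**Theorem 7.1.** *Let $\beta,\gamma,\delta>0$. For all large $j$,*
$$0<x_j'-x_j\le C\,\frac{\log|x_j|}{\sqrt{|x_j|}},\qquad c\,h(x_j)\le\int_{I_j}\mu\,dx\le C|x_j|\,h(x_j).\tag{19}$$
*Moreover, $x_j>qx_{j+1}$ and*
$$(x_j-qx_{j+1})^2=2\gamma(1-q^2)(x_j-x_{j+1})+O(\log|x_j|).\tag{20}$$
*Consequently $x_j=-Ae^{j\delta}+O(e^{j\delta/2})$ for some $A>0$.*

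*Proof.* By Proposition 6.1, for some $c_1>0$ the set $\mathcal G=\{|v|\ge c_1|f|\}$ has measure at least one in every far-left interval of length five. On $\Gamma$ we have $v\ge F$, and $F=o(f)$. Hence, far left, $\mu\ge u=v\ge c_1|f|$ on $\mathcal G\cap\Gamma$.

*Step 1 (components are short).* Suppose that $[z-l,z+5]\subset\Gamma$, where $l>0$ is fixed and $z$ is sufficiently negative. Then $\int_z^{z+5}\mu\ge c|z|h(z)$. By (8) and Lemma 3.1(b),
$$h(z-l)=Q\mu(z-l)\ge c\,h(z),$$
with $c$ independent of $l$. This is false for large $l$. Hence there is $l_0$ such that every far-left interval of length $l_0$ meets a gap.

*Step 2 (the small part of $\mu$).* Fix $x_*$ far left, and put
$$\mathcal B=\{x\le x_*:u(x)>e^{\lambda_1x}\}\subset\Gamma,\qquad\mu^\flat=\mu1_{(-\infty,x_*]\setminus\mathcal B},\qquad\mu^\sharp=\mu-\mu^\flat .$$
Then $\mu^\flat\le(1+o(1))|f_1|$ at $-\infty$, and $\mu^\flat=0$ on $\mathcal G$.

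Recall that $-Pf_1=-f$ and $-Qf_1\le h$. Points $z>qy/2$ contribute $O(e^{-cy^2})$ to these integrals at $y$. By (4) and Lemma 3.1(b), the set $\mathcal G\cap[qy-5,qy]$ contributes at least $c|f(y)|$ to the first and at least $ch(y)$ to the second. Therefore, far left,
$$P\mu^\flat\le(1-c)|f|,\qquad Q\mu^\flat\le(1-c)h,\qquad|(P\mu^\flat)'|\le C|f|.\tag{21}$$
The last bound follows by differentiating (4) and using $\mu^\flat\le C|f_1|$.

By (8), $Q\mu^\sharp\ge ch$ far left. Lemma 3.1(e) then shows that $\mathcal B$ is unbounded below.

*Step 3 (clusters).* Let $y\in\mathcal B$ be far left. Proposition 5.1 applies with $R=C_0\sqrt{|y|}$, so $u$ has at most two sign changes on $[y,qy-R]$. By Step 1, a point of $\mathcal B$ in $(y+l_0,\,qy-R-l_0)$ would produce the signs $+,-,+,-$. Hence there is no such point.

The far-left part of $\mathcal B$ therefore splits into clusters $\mathcal B_j\subset[b_j,b_j+l_0]$, where $b_j\downarrow-\infty$ and
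$$b_j\ge qb_{j+1}-3C_0\sqrt{|b_{j+1}|}.\tag{22}$$
Take $y=b_j-C\sqrt{|b_j|}$ with $C$ large. By (22) and Lemma 3.1(e), the part of $\mu^\sharp$ outside $\mathcal B_j$ contributes $o(h(y))$ to $Q\mu^\sharp(y)$. Since $Q\mu^\sharp(y)\ge ch(y)$ and the kernel of $Q$ is bounded,
$$\int_{\mathcal B_j}\mu\ge h(b_j)\,e^{-C\sqrt{|b_j|}}.\tag{23}$$

*Step 4 (one component for each cluster).* Let $y\in\Gamma$ be far left. Then $g(y)\ge0$, so (21) gives $P\mu^\sharp(y)\ge c|f(y)|$. By Lemma 3.1(e), $|b_j-qy|\le2C_0\sqrt{|y|}$ for some $j$. Lemma 3.1(b) and (c) give
$$h(y)=Q\mu(y)\ge cy^{-2}\exp\Big\{-\frac{((b_j+l_0-qy)^+)^2}{2s^2}\Big\}\int_{\mathcal B_j}\mu .$$
By (23), the last integral is at least $e^{c|y|}h(y)$. Thus $b_j-qy\ge c\sqrt{|y|}$. It follows that the far-left part of $\Gamma$ is covered by the disjoint intervals
$$W_j=\big\{y:\ c_2\sqrt{|b_j|}\le b_j-qy\le C_2\sqrt{|b_j|}\big\}$$
for suitable constants $c_2,C_2>0$.

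On $W_j$ write $g=G_j-D_j$, where $G_j=P(\mu1_{\mathcal B_j})$. By (21), (22), and Lemma 3.1(e), we have $D_j\ge c|f|$ and $|D_j'|\le C|f|$ there. Lemma 3.1(d) yields
$$\big(\log(G_j/D_j)\big)'\ge c\sqrt{|b_j|}\qquad\text{on }W_j.\tag{24}$$
So $W_j\cap\{g\ge0\}$ is an interval. It contains $\Gamma\cap W_j$, and by Lemma 2.1 it contains no whole gap. Hence $\Gamma\cap W_j$ is an interval.

The cluster $\mathcal B_{j+1}$ lies in $\Gamma$, and therefore in some $W_i$. The spacing (22) forces $i=j$. Thus each far-left component of $\Gamma$ contains exactly one cluster. Renumber the clusters so that $\mathcal B_j\subset I_j$. By Step 1,
$$c\sqrt{|x_j|}\le x_j-qy\le C\sqrt{|x_j|}\qquad\text{for }y\in I_{j+1}.\tag{25}$$

*Step 5 (estimates).* The equality $Q\mu(x_j)=h(x_j)$ and Lemma 3.1(b) give the upper bound on the mass in (19). By (24) and $g(x_j)\ge0$,
$$\mu(x)\ge c|f(x_j)|\big(e^{c\sqrt{|x_j|}(x-x_j)}-1\big),\qquad x\in I_j.$$
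Integrating this and using the mass bound gives the upper bound on the length.

At $y=x_j-1$, the contribution of $I_{j-1}$ to $Q\mu(y)$ is at most $e^{-c\sqrt{|y|}}Q\mu(x_j)=o(h(y))$, by (25) and Lemma 3.1(d). Components other than $I_{j-1}$ and $I_j$ contribute $O(e^{-cy^2})$. Since $Q\mu(y)\ge h(y)$, the lower bound on the mass follows. In particular, $x_j'>x_j$.

Now let $y=x_{j+1}$ and $d=x_j-qy$. For $z\in I_j$ we have $(z-qy)^2=d^2+O(\log|y|)$. The relations $g(y)\ge0$ and $Q\mu(y)=h(y)$, with (19) and Lemma 3.1(c) and (e), give
$$|y|^{-C}h(x_j)\,e^{-d^2/(2s^2)}\le h(y)\le|y|^{C}h(x_j)\,e^{-d^2/(2s^2)}.$$
Taking logarithms proves (20).

Finally, put $a_j=q^j|x_j|$. By (25), $0<\sqrt{a_{j+1}}-\sqrt{a_j}\le Cq^{j/2}$ for large $j$. So $a_j=A+O(q^{j/2})$ for some $A>0$. □

**Remark 7.1.** Equation (20) balances a gain against a risk. After an exercise at $x_{j+1}$, the state at the end of the refracting period is normal with mean $qx_{j+1}$ and variance $1-q^2$. The probability that this state already lies beyond the next band equals the price ratio $h(x_{j+1})/h(x_j)$, up to a power of $|x_j|$.

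**8. The case of finitely many rights and a general strike.** We return to problem (6). Let $N(n,K)$ be the number of components of $\Gamma_{n,K}$, and put
$$\Lambda=\min\{n,\,1+\log^+(1/K)\},$$
with $\Lambda=n$ when $K=0$.

**Theorem 8.1.** *Let $\beta,\gamma,\delta>0$. There are $j_0,c,C$, depending only on these parameters, such that the following hold for all $n\ge1$ and $K\ge0$.*

(i) *For $j\ge j_0$, the set $\Gamma_{n,K}\cap I_j$ is an interval or is empty. It has positive length if $|x_j|\le c\Lambda$, and it is empty if $|x_j|\ge C\Lambda$.*

(ii) $\big|N(n,K)-\delta^{-1}\log\Lambda\big|\le C$.

(iii) *If $K\ge K_0:=e^{\gamma^2/2}$, then $N(n,K)=1$.*

*Proof.* Note that $K_0=h(\gamma)$ and
$$g_{n,K}\ge\beta(h-K)+\gamma(x-\gamma)h.\tag{26}$$
If $K\ge K_0$, the right side is positive on the half-line $\{h>K\}$, which contains $\Gamma_{n,K}$. By Lemma 2.1, $\Gamma_{n,K}$ has no bounded gap. This proves (iii), and (i) and (ii) are then immediate. From now on let $K\le K_0$. We write $V_n=V_{n,K}$.

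*Step 1 (at most one component in each band).* Let $y\in I_j$ be a zero of $g_{n,K}$, with $j$ large. By (7), $P\mu_{n-1,K}(y)\ge|f(y)|$. Since $\mu_{n-1,K}\le\mu$, this integral and its derivative come from $I_{j-1}$, up to $O(e^{-cy^2})$. By (25) and Lemma 3.1(d),
$$g_{n,K}'(y)\ge\big(c\sqrt{|y|}-C\big)|f(y)|>0$$
for $j\ge j_0$, where $j_0$ does not depend on $n$ or $K$. Thus $g_{n,K}$ cannot pass from a nonnegative to a negative value within $I_j$. By Lemma 2.1, $\Gamma_{n,K}\cap I_j$ is an interval or is empty. We enlarge $j_0$ so that Theorem 7.1 applies for $j\ge j_0$ and $x_{j_0-1}\le-2$.

*Step 2 (bands that are present).* The function $U_n=V_n+P^nV+K/(1-\rho)$ is excessive. It satisfies $U_0\ge V$ and $U_n\ge h+PU_{n-1}$. By induction and Proposition 3.1(i), $U_n\ge V$. Hence, on $(-\infty,0]$,
$$V-V_n\le C(\rho^n+K)\le Ce^{-c\Lambda}.$$
Suppose that $\Gamma_{n,K}\cap I_j$ has measure zero. Then (7), (19), and Lemma 3.1(b) give
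$$(V-V_n)(x_j)\ge Q(\mu-\mu_{n,K})(x_j)\ge c\,h(x_j)/|x_j|.$$
Comparing the two bounds yields $|x_j|>c\Lambda$.

*Step 3 (bands that are absent).* Let $\Delta_n=V_n-V_{n-1}$. Fix a compact set $J\subset\Gamma_{1,K_0}$ of positive measure. It lies in every $\Gamma_{n,K}$. On $J$ we therefore have $\Delta_1=h-K\ge c$ and $\Delta_n=P\Delta_{n-1}$ for $n\ge2$. Consequently $\min_J\Delta_n\ge c^n$.

Let $x\in\Gamma_{n,K}$ with $x\le-2$. Since $V_{n-1}$ and $\Delta_n$ are excessive,
$$h(x)-K=(V_n-PV_{n-1})(x)\ge\Delta_n(x)\ge P_{\log|x|}\Delta_n(x)\ge c^n|x|^{-\beta}.$$
This forces both $|x|\le Cn$ and $|x|\le C(1+\log^+(1/K))$. The proof of (i) is complete.

*Step 4 (the remaining components).* By Lemma 2.1 and (26), distinct bounded gaps of $\Gamma_{n,K}$ in $[x_{j_0-1},\infty)$ give distinct zeros of $g_{n,K}$ in $[x_{j_0-1},\gamma]$. The entire functions $g_{n,K}$ are uniformly bounded on compact subsets of $\mathbb C$, because $0\le\mu_{n-1,K}\le\mu$. By (26), they are uniformly bounded away from zero at $\gamma+1$. Jensen's formula bounds the number of these zeros uniformly in $n$ and $K$.

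Since $\Gamma_{n,K}\subset\Gamma$, part (ii) now follows from (i) and $\log|x_j|=j\delta+O(1)$. □

Undoing the normalization (3) turns Theorems 7.1 and 8.1 into (1) and (2).

**Corollary 8.1.** *Let $\beta,\gamma,\delta>0$. If $n$ is large enough and $K\ge0$ is small enough, then no strategy whose first exercise occurs on entry into a fixed half-line $[a,\infty)$ is optimal from every initial state.*

*Proof.* Optimality would require that $[a,\infty)\subset\Gamma_{n,K}$ and that $V_{n,K}$ be a multiple of $\psi$ on $(-\infty,a)$. The first condition places $I_{j_0}$ to the left of $a$. The second makes $\mu_{n,K}$ vanish a.e. there. For large $\Lambda$, however, $\Gamma_{n,K}\cap I_{j_0}$ has positive length, and on it $\mu_{n,K}$ equals the nonzero entire function $g_{n,K}$. □
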